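# Exact Tail Exponents for a Goodness-of-Fit Test Based on Roughness

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang (1995) tests uniformity with a kernel estimate of the roughness $\int f'^2$, and proves that the estimate is asymptotically normal when the bandwidth satisfies $h\to0$ and $nh\to\infty$. We determine the logarithm of its upper tail probability under the null hypothesis, with the exact constant. The result is uniform from the center of the distribution up to any fixed fraction, less than one, of the largest possible value. It holds for bounded, compactly supported kernels with a mild continuity condition at the boundary, whenever $h\to0$ and $n^2h\ge n^{c_0}$ for some $c_0>0$. The exponent is the infimal convolution of a Gaussian spectral term and an entropy term. We deduce exactly where the normal tail is logarithmically correct; the answer changes form at $h=n^{-1/2}$. When $n^2h^5\to\infty$, we also obtain the exponent of the $p$-value under a fixed smooth alternative. The tail formula covers the Bickel–Rosenblatt statistic with its diagonal terms deleted.

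*Key words and phrases:* Goodness-of-fit; degenerate U-statistics; large deviations; boundary kernels.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $(0,1)$, and let $H_0$ state that $f$ is uniform. Huang (1995) proposed rejecting $H_0$ for large values of a boundary-corrected kernel estimate $\hat\theta_1$ of $\theta_1=\int f'^2$. Theorem 2.1 of that paper shows that, under $H_0$, $\hat\theta_1$ is asymptotically normal with mean zero and variance $2\kappa_1n^{-2}h^{-5}$, provided $h\to0$ and $nh\to\infty$. This calibrates the test at a fixed level. It does not describe the small levels needed in multiple testing, or the $p$-value attained when $H_0$ is false.

The statistic is a degenerate U-statistic whose kernel changes with $n$. The limit theorems of Hall (1984) and de Jong (1987) for such statistics now have Berry–Esseen versions; see Döbler (2023). These bound absolute errors, so they are uninformative about probabilities smaller than the error term. The inequalities of Giné, Latała and Zinn (2000) and Houdré and Reynaud-Bouret (2003) apply at every threshold, but they are upper bounds whose exponents are not sharp. Schulte and Thäle (2024) obtain moderate deviations with a Gaussian rate for Poisson U-statistics.

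Exact exponents are known in several neighboring problems. Ermakov (2008) treats moderate deviations of quadratic tests in Gaussian white noise. Kallenberg (1985), Quine and Robinson (1985) and Gupta and Price (2022) study statistics of chi-square type built from cell counts. Bryc and Dembo (1997) and Bercu, Gamboa and Rouault (1997) give large deviation principles for Gaussian Toeplitz forms. Chatterjee and Harel (2020) show that a large excess of close pairs in a Poisson sample comes from a single cluster. The competition between Gaussian fluctuation and one large summand goes back to Nagaev (1969).

For $\hat\theta_1$, several of these mechanisms act together. We prove that

$$-\log P_0(\hat\theta_1>x)\sim\min_{0\le y\le x}\Big\{h^{-1}G\big(nh^3(x-y)\big)+nh\,J(hy)\Big\},\tag{1.1}$$

where $G$ and $J$ depend only on the kernels. The first term is the cost of inflating the noise along the whole interval. The second is the Kullback–Leibler cost of deforming the density. Formula (1.1) holds under Conditions (K) below, which allow $h\to0$ with $n^2h\ge n^{c_0}$. The threshold must satisfy $nh^{5/2}x\to\infty$ and stay below a fixed fraction, less than one, of the maximum of $\hat\theta_1$. To our knowledge, no earlier result gives the exact exponent of a kernel goodness-of-fit statistic over this range.

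The function $G$ is of the kind found for Gaussian Toeplitz forms, and $J$ is of Sanov type. Poissonization, blocking, truncation and change of measure are standard tools. Our contribution is the proof that these two costs together account for the tail in every regime, including the transitions. The accuracy is logarithmic: we do not determine the factor in front of the exponential.

Section 2 defines the statistic and states the main theorem. Section 3 gives explicit forms of the exponent and the range of the normal tail. Section 4 applies them to the choices made by Huang (1995). The Appendix contains the proofs.

## 2 The test statistic

It is convenient to measure distance in bandwidths. Put $L=1/h$, $m=nh$ and $Y_i=X_i/h$. Under $H_0$ the $Y_i$ are uniform on $[0,L]$, with $m$ points per unit length on average.

**Conditions (K):**

(K1) The function $\chi$ is bounded, measurable, and even or odd. It vanishes outside $[-1,1]$ and is not zero almost everywhere.

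(K2) The function $B(x,y)$, $0\le x\le1$, $y\ge0$, is bounded and measurable and vanishes for $|x-y|>1$. The map $y\mapsto B(\cdot,y)$ is continuous into $L^2(0,1)$.

(K3) $h\to0$, and $n^2h\ge n^{c_0}$ for some $c_0>0$.

For $x,y\in[0,L]$ define

$$k_x(y)=\begin{cases}B(x,y),&x<1,\\ \chi(y-x),&1\le x\le L-1,\\ B(L-x,L-y),&x>L-1.\end{cases}$$

Let $\varphi(y)\in L^2(0,L)$ be the function $x\mapsto k_x(y)$, and put $\bar\varphi=L^{-1}\int_0^L\varphi(y)\,dy$. We study

$$U_n=\sum_{i\ne j}\big\langle\varphi(Y_i)-\bar\varphi,\ \varphi(Y_j)-\bar\varphi\big\rangle .\tag{2.1}$$

Let $K$ be a symmetric density on $[-1,1]$ with bounded derivative and $K(\pm1)=0$, as in Huang (1995). Take $\chi=K'$ and $B(x,y)=K_x(y-x)$, where $K_x$ is the kernel that estimates the slope in a local quadratic fit at distance $x$ from the boundary. It is $K$ times a quadratic with bounded coefficients, so (K2) holds. Then $\bar\varphi=0$ and

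$$\hat\theta_1=\frac{U_n}{n(n-1)h^3}.$$

Taking $B=0$ instead gives Huang's uncorrected statistic $T_1$. Taking $\chi=K$ and $B(x,y)=K(y-x)$ gives a multiple of the statistic of Bickel and Rosenblatt (1973) with its diagonal deleted.

The tail depends on the kernels through the following quantities. With $L=\infty$, let $(Ag)(x)=\int_0^\infty k_x(y)g(y)\,dy$ act on $L^2(0,\infty)$. Put

$$\lambda=\|A\|^2,\qquad \Delta=\max_{y\ge0}\|\varphi(y)\|^2,\qquad S(\omega)=\Big|\int e^{i\omega y}\chi(y)\,dy\Big|^2,\qquad \kappa=\frac1{2\pi}\int S^2 .$$

For $\chi=K'$, $\kappa$ is Huang's $\kappa_1$. Since $A$ acts by convolution away from the origin, $\lambda\ge\max S$. Define

$$\Psi(u)=\frac1{2\pi}\int\Big\{-\tfrac12\log\big(1-2uS(\omega)\big)-uS(\omega)\Big\}d\omega,\qquad G(y)=\sup_{0\le u<1/(2\lambda)}\{uy-\Psi(u)\}.$$

With $\ell(g)=(1+g)\log(1+g)-g$, define

$$J(y)=\inf\Big\{\int_0^\infty\ell(g):\ g\ge-1\text{ is bounded and compactly supported},\ \|Ag\|^2\ge y\Big\}.$$

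Finally, let

$$R_n(t)=\min_{0\le\tau\le t}\Big\{L\,G\Big(\frac{t-\tau}{n}\Big)+m\,J\Big(\frac{\tau}{m^2}\Big)\Big\},\qquad z=\frac{t}{\sqrt{2\kappa nm}}.\tag{2.2}$$

**Theorem 2.1** *Assume Conditions (K) and $H_0$. Then $U_n/\sqrt{2\kappa nm}$ is asymptotically standard normal, and for every $\eta\in(0,1)$,*

$$\sup_{0\le t\le(1-\eta)\Delta n^2}\left|\frac{\log P_0(U_n>t)}{\log\{1-\Phi(\sqrt{2R_n(t)})\}}-1\right|\longrightarrow0.\tag{2.3}$$

*In particular, if $t=t_n\le(1-\eta)\Delta n^2$ and $z\to\infty$, then*

$$-\log P_0(U_n>t)\sim R_n(t).\tag{2.4}$$

The normal limit contains Huang's theorem and is also accessible from de Jong (1987). The new assertions are (2.3) and (2.4). Since $U_n\le(\Delta+o(1))n^2$, they cover all but the extreme end of the right tail. Formula (1.1) is (2.4) written for $\hat\theta_1$.

## 3 Asymptotic significance levels

The exponent simplifies according to the sizes of $t/n$ and $t/m^2$. Lemma 5.1 shows that

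$$G(y)\sim\frac{y^2}{4\kappa},\quad J(y)\sim\frac y{2\lambda}\qquad(y\to0),\tag{3.1}$$

$$G(y)\sim\frac y{2\lambda},\quad J(y)\sim\frac12\sqrt{\frac y\Delta}\,\log y\qquad(y\to\infty).\tag{3.2}$$

**Theorem 3.1** *Assume Conditions (K), and let $t=t_n>0$.*

(i) *If $t/m^2\to0$, then $R_n(t)\sim L\,G(t/n)$.*

(ii) *If $t/n\to\infty$, then $R_n(t)\sim m\,J(t/m^2)$.*

(iii) *If $t/m^2\to\infty$ and $t/n\to0$, then*

$$R_n(t)\sim\frac12\min_{0\le p\le1}\Big\{z^2(1-p)^2+\sqrt{pt/\Delta}\,\log(t/m^2)\Big\}.$$

If $nh^2\to a\in(0,\infty)$ and $t/n\to y\in(0,\infty)$, both functions enter. In that case (2.2) gives

$$R_n(t)/L\to\min_{0\le y'\le y}\{G(y-y')+aJ(y'/a)\}.$$

We can now say exactly how far the normal tail extends.

**Theorem 3.2** *Assume Conditions (K), $z\to\infty$ and $t\le(1-\eta)\Delta n^2$. Consider the relation*

$$\log P_0(U_n>t)\sim\log\{1-\Phi(z)\}.\tag{3.3}$$

(a) *If $\liminf nh^2>0$, then (3.3) holds if and only if $z\sqrt h\to0$.*

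(b) *If $nh^2\to0$, then (3.3) holds if and only if $\limsup z/z_n^*\le1$, where*

$$z_n^*=\Big(\frac3{8\Delta}\Big)^{1/3}(2\kappa n^2h)^{1/6}\Big(\log\frac1{nh^2}\Big)^{2/3}.$$

In case (a) the normal tail fails gradually. In case (b) it fails abruptly, as in Nagaev's theorem: at $z_n^*$ the minimizer in Theorem 3.1(iii) jumps from $p=0$ to $p=2/3$.

The main theorem also describes the evidence that the test produces when $H_0$ is false. Let $p_n$ be the exact $p$-value, that is, $P_0(\hat\theta_1>x)$ evaluated at the observed $x=\hat\theta_1$.

**Corollary 3.1** *Let $f$ be a fixed nonuniform density with two bounded continuous derivatives on $(0,1)$. If $h\to0$ and $n^2h^5\to\infty$, then under $f$,*

$$\frac{-\log p_n}{h^{-1}G(nh^3\theta_1)}\to1\quad\text{in probability}.$$

*If also $nh^3\to\infty$, the denominator is asymptotic to $nh^2\theta_1/(2\lambda)$. The same holds for $T_1$, with $\lambda$ and $G$ computed from $B=0$.*

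## 4 The tail formula in action

Huang (1995) uses a bandwidth of order $n^{-1/7}$. For any deterministic $h\to0$ with $nh^2\to\infty$, the results above give the following table.

| Threshold $x$ | $-\log P_0(\hat\theta_1>x)$ is asymptotic to |
|---|---|
| $n^{-1}h^{-5/2}\ll x\ll n^{-1}h^{-3}$ | $n^2h^5x^2/(4\kappa)$ |
| $n^{-1}h^{-3}\ll x\ll h^{-1}$ | $nh^2x/(2\lambda)$ |
| $h^{-1}\ll x\le(1-\eta)\Delta h^{-3}$ | $\frac12n(h^3x/\Delta)^{1/2}\log(hx)$ |

At $h\asymp n^{-1/7}$, the normal tail is logarithmically correct only for $z=o(n^{1/14})$. A fixed alternative falls in the second row. The true value of $-\log p_n$ is then of order $n^{5/7}$, whereas the normal approximation reports order $n^{9/7}$.

Huang also observed in simulations that the boundary correction inflates the level. The boundary is invisible in the normal limit, but it enters the second and third rows through $\lambda$ and $\Delta$.

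To see the size of this effect, take $g(y)=3(y-1)^2-1$ on $[0,2]$ and zero elsewhere. A local quadratic fit reproduces the slope of $g$, so $Ag=g'$ on $[0,1]$. Hence $\lambda\ge\int_0^1g'^2/\int_0^2g^2=15/2$ for $\hat\theta_1$. For $T_1$ with the biweight kernel,

$$\lambda=\max S\le\Big(\int|K'|\Big)^2=(15/8)^2 .$$

Thus, with this kernel and a common bandwidth satisfying $nh^3\to\infty$, the exponent in Corollary 3.1 for $\hat\theta_1$ is asymptotically at most $15/32$ of the exponent for $T_1$. This holds under every fixed smooth alternative.

## 5 Appendix—Proofs

Constants $C,c>0$ may depend on the kernels, on $\epsilon$ and on block lengths, but not on $n$. The notation $O(\epsilon)$ involves only an absolute constant. We call a quantity *negligible* if it is smaller than every power of $1/n$. Put

$$\Gamma(\tau)=mJ(\tau/m^2),\qquad u_\epsilon=\frac{1-\epsilon}{2\lambda},\qquad H(y,y')=\langle\varphi(y),\varphi(y')\rangle .$$

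The kernel $H$ is bounded by $\Delta$ and vanishes for $|y-y'|>2$. Hence its operator norm is bounded and $\iint H^2\le CL$. The map $\varphi$ is continuous, and $\|\varphi(y)\|$ is constant for $2\le y\le L-2$. So for every $\epsilon>0$ there is an interval $D\subset[0,3]$ with

$$H\ge(1-\epsilon)\Delta\quad\text{on }D\times D.\tag{5.1}$$

**Lemma 5.1** *Relations (3.1) and (3.2) hold. Moreover:*

(a) *$J$ is nondecreasing and $J(y)/y$ is nonincreasing. Hence $J$ is continuous and subadditive, and $J(y)\le y/(2\lambda)$.*

(b) *$G$ is nondecreasing and $1/(2\lambda)$-Lipschitz, and $G(y)/y^2$ is nonincreasing and less than $1/(4\kappa)$.*

**Proof:** The power series of $\Psi$ starts with $\kappa u^2$ and has positive coefficients from there on. In particular $\Psi(u)/u^2$ is increasing. All assertions about $G$ follow from this and the definition.

For a compactly supported unit vector $v\in L^2(0,\infty)$, put $\psi(y)=\langle v,\varphi(y)\rangle$ and

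$$\Lambda_v(s)=\int(e^{s\psi}-1-s\psi),\qquad\Lambda_v^*(a)=\sup_{s\ge0}\{sa-\Lambda_v(s)\}.$$

We claim that

$$J(a^2)=\inf_v\Lambda_v^*(a),\qquad a>0.\tag{5.2}$$

Young's inequality $s\psi g\le\ell(g)+e^{s\psi}-1-s\psi$, with $v=Ag/\|Ag\|$, gives "$\ge$". Conversely, suppose $\Lambda_v^*(a)<\infty$. Either $\Lambda_v'(s)=a$ for some $s$, and we take $g=e^{s\psi}-1$; or $\psi\le0$ and $a=\int|\psi|$, and we take $g=-1_{\{\psi<0\}}$. In both cases $\|Ag\|\ge\int\psi g=a$ and $\int\ell(g)=\Lambda_v^*(a)$. This proves (5.2).

To prove that $J(y)/y$ is nonincreasing, suppose $J(a_1^2)>\beta a_1^2$ with $\beta>0$. Fix $v$ and $0<a<a_1$. Applying (5.2) to $v$ and $-v$ gives $s_1>0>s_2$ with

$$|s_i|a_1-\Lambda_v(s_i)>\beta a_1^2,\qquad i=1,2.$$

Thus $\Lambda_v(s)/s^2<1/(4\beta)$ at $s_1$ and $s_2$. The function

$$\Lambda_v(s)/s^2=\int\psi^2\int_0^1(1-p)e^{ps\psi}\,dp\,dy$$

is convex on $\mathbb R$, so the same bound holds on $[s_2,s_1]$.

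If $2\beta a\le s_1$, the choice $s=2\beta a$ shows that $\Lambda_v^*(a)>\beta a^2$. Otherwise, the function $b\mapsto s_1b-\Lambda_v(s_1)-\beta b^2$ decreases on $[a,a_1]$ and is positive at $a_1$, so again $\Lambda_v^*(a)>\beta a^2$. Hence $J(a^2)\ge\beta a^2$, as required.

Since $|\psi|\le\sqrt\Delta$ and $\int\psi^2\le\lambda$, we have $\Lambda_v(s)\le(\lambda/\Delta)(e^{s\sqrt\Delta}-1-s\sqrt\Delta)$. Therefore

$$J(y)\ge(\lambda/\Delta)\,\ell(\sqrt{\Delta y}/\lambda),$$

which gives the lower bounds for $J$ in (3.1) and (3.2). For the upper bounds, let $v$ be a bounded, compactly supported unit vector with $\|Av\|^2\ge(1-\epsilon)\lambda$, and use

$$g=\sqrt{y/\lambda}\;v\quad(y\to0),\qquad g=|D|^{-1}\sqrt{y/\Delta}\;1_D\quad(y\to\infty).\tag{5.3}$$

Both satisfy $\|Ag\|^2\ge(1-\epsilon)y$, and $\int\ell(g)$ has the asserted asymptotic value. Let $\epsilon\to0$. $\square$

It follows that $J(y)\asymp\ell(\sqrt y)$. Consequently

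$$\Gamma(\tau)\ge c\min(\tau/m,\sqrt\tau),\qquad R_n(t)\le\Gamma(t)\le C\sqrt t\log n\quad(t\le Cn^2).\tag{5.4}$$

Also, $R_n(t)$ is nondecreasing and $R_n(t)/t^2$ is nonincreasing. So a factor $1+O(\epsilon)$ in $t$ changes $R_n(t)$ by a factor $1+O(\epsilon)$. We use this without further comment.

Let $\mathcal N$ be a Poisson process of intensity $m$. For bounded sets $V,V'$, put $\varphi_V(y)=1_V\varphi(y)$ and

$$\xi(V,V')=\int_{V'}\varphi_V\,d(\mathcal N-m\,dy),\qquad W(V,V')=\|\xi(V,V')\|^2-\int_{V'}\|\varphi_V\|^2\,d\mathcal N.$$

The variable $W(V,V')$ is additive in $V$. It is the double Wiener–Itô integral of $\langle\varphi_V(y),\varphi_V(y')\rangle$ over $V'\times V'$. It therefore has mean zero, is uncorrelated with single integrals, and has variance $2m^2$ times the squared $L^2$ norm of this kernel (Last and Penrose, 2018, Chapter 12). We call a pair of intervals $(V,V')$ a *block*, and write $W^*=W([0,L],[0,L])$.

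**Lemma 5.2** *For a fixed block in $[0,\infty)$ and $\epsilon>0$, there is a $C$ such that for all $m,\tau>0$,*

$$P(\|\xi\|^2\ge\tau)\le C\exp\{-(1-\epsilon)\Gamma(\tau)\}.$$

**Proof:** The set $\varphi_V(V')$ is relatively compact in $L^2(V)$. Choose a finite-rank projection $\Pi$ with $\|(1-\Pi)\varphi_V(y)\|\le\delta$ on $V'$.

We use Theorem 3.4 of Pinelis (1994). For independent centered vectors in a Hilbert space, with norms at most $b$ and second moments summing to at most $\sigma^2$, the norm of the sum is at least $a$ with probability at most $2\exp\{-(\sigma^2/b^2)\ell(ab/\sigma^2)\}$. Apply this to binomial approximations of $\mathcal N$, with $b=2\delta$ and $\sigma^2=m|V'|b^2$, and pass to the limit. This gives

$$P\big(\|(1-\Pi)\xi\|\ge\epsilon\sqrt\tau\big)\le2\exp\Big\{-m|V'|\,\ell\Big(\frac{\epsilon\sqrt\tau}{2\delta m|V'|}\Big)\Big\}.$$

By convexity of $\ell$ and $J(y)\asymp\ell(\sqrt y)$, the right side is at most $2e^{-\Gamma(\tau)}$ when $\delta$ is small enough.

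If $\|\Pi\xi\|\ge(1-\epsilon)\sqrt\tau$, then $\langle v,\xi\rangle\ge(1-\epsilon)^2\sqrt\tau$ for some $v$ in a finite $\epsilon$-net of the unit sphere of the range of $\Pi$. The cumulant generating function of $\langle v,\xi\rangle$ is at most $m\Lambda_v$. By Chernoff's bound, (5.2) and Lemma 5.1(a), each such event has probability at most $\exp\{-(1-\epsilon)^4\Gamma(\tau)\}$. Since $\epsilon$ is arbitrary, the lemma follows. $\square$

We use two kinds of *interior blocks of length $r$*:

- first kind: $V\subset[1,L-1]$ has length $r$, and $V'$ is its 1-neighborhood;
- second kind: $V'\subset[2,L-2]$ has length $r$, and $V$ is its 1-neighborhood.

Let $\rho(y)=\int\chi(x)\chi(x+y)\,dx$, and let $\mathcal T_r$ be the operator with kernel $\rho(y-y')$ on $L^2(0,r)$. For both kinds, the covariance operator of $\xi/\sqrt m$ has the same nonzero eigenvalues as $\mathcal T_r$. Put

$$\Psi_r(u)=\sum_{j\ge2}\frac{(2u)^j}{2j}\operatorname{tr}\mathcal T_r^j .$$

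Since $\rho$ has compact support, $r^{-1}\operatorname{tr}\mathcal T_r^j\to\rho^{*j}(0)=(2\pi)^{-1}\int S^j$ as $r\to\infty$. Also $\operatorname{tr}\mathcal T_r^j\le r\kappa\lambda^{j-2}$. Hence, uniformly on $0<u\le u_\epsilon$,

$$\frac{\Psi_r}{r\Psi}\to1,\qquad\frac{\Psi_r'}{r\Psi'}\to1,\qquad\frac{u\Psi_r'-\Psi_r}{r(u\Psi'-\Psi)}\to1.\tag{5.5}$$

Set $\tau_0=(m+\log^4n)\log^2n$. Let $\bar u=u_\epsilon$ if $m\ge\log^4n$, and $\bar u=m/\log^7n$ otherwise. For an interior block, write

$$w=W/m,\qquad\nu=(\mathcal N(V')-m|V'|)/\sqrt m,\qquad M(u)=E[e^{uw};\,W\le\tau_0].$$

Let $Q_u$ be the law with density $e^{uw}1\{W\le\tau_0\}/M(u)$.

**Lemma 5.3** *For fixed $r$, uniformly in $n^{-2}\le u\le\bar u$,*

$$\log M(u)\sim\Psi_r(u),\qquad E_{Q_u}w\sim\Psi_r'(u),\qquad E_{Q_u}\nu=o(u),\qquad E_{Q_u}(w^2+\nu^2)=O(1).$$

*The same holds with intensity $(1-\epsilon)m$, if $w$ and $\nu$ are normalized accordingly.*

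**Proof:** The two intensities are treated identically. By (5.4), $\Gamma(\tau_0)\ge c\log^2n$. Thus the events $\{W>\tau_0\}$ and $\{\mathcal N(V')>\tau_0\}$ have negligible probability. Each moment of $w$ and $\nu$ grows at most polynomially in $n$, so these events also contribute negligibly to each moment.

Since $Ew=E\nu=0$, the quantities $M(u)-1$, $M(u)E_{Q_u}w$ and $M(u)E_{Q_u}\nu$ are, up to negligible terms, the expectations over $\{W\le\tau_0\}$ of

$$e^{uw}-1-uw,\qquad w(e^{uw}-1),\qquad\nu(e^{uw}-1).\tag{5.6}$$

Suppose first that $m<\log^4n$. On $\{W\le\tau_0\}$ we have $uw\le2/\log n$. Since $W\ge-\Delta\mathcal N(V')$, we also have $uw\ge-C/\log n$ unless $\mathcal N(V')>\tau_0$. Taylor expansion proves the assertions, because $Ew^2=2\operatorname{tr}\mathcal T_r^2$, $Ew\nu=0$ and $E\nu^2=|V'|$.

Suppose next that $m\ge\log^4n$. By the central limit theorem in Hilbert space, $(\xi/\sqrt m,\nu)$ converges in law to a centered Gaussian pair. The diagonal term of $w$ converges to $\operatorname{tr}\mathcal T_r$. Hence $(w,\nu)$ converges in law to a pair $(w_\infty,\nu_\infty)$ with

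$$\log Ee^{uw_\infty}=\Psi_r(u),\qquad(w_\infty,\nu_\infty)\overset d=(w_\infty,-\nu_\infty).$$

By Lemma 5.2 and (5.4), all moments of $w$ are bounded, as are those of $\nu$. Since $\tau_0/m^2\to0$, Lemma 5.2 and (3.1) give, for large $n$,

$$P(w\ge a)\le Ce^{-(1-\epsilon/2)a/(2\lambda)},\qquad0\le a\le\tau_0/m.$$

Therefore $(w^2+\nu^2)e^{u_\epsilon w_+}1\{W\le\tau_0\}$ is uniformly integrable. On $\{W\le\tau_0\}$ it dominates the expressions in (5.6) divided by $u^2$, $u$ and $u$, respectively. Passing to the limit along subsequences on which $u$ converges completes the proof. $\square$

The next lemma connects the fixed sample size with the Poisson model. Define $U_k$ by (2.1) from the first $k$ terms of an infinite uniform sequence, keeping $L$ fixed. If $N$ is an independent Poisson variable with mean $n'\le n$, then $Y_1,\dots,Y_N$ form a Poisson process of intensity $n'/L$. Let $W^*$ refer to this process.

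**Lemma 5.4** *Suppose $z\to\infty$, and fix $\epsilon>0$.*

(a) *Uniformly in $k\le k'\le2n$, on the event $U_k>t$,*

$$P\big(U_{k'}>(1-\epsilon)t\mid Y_1,\dots,Y_k\big)\to1.$$

(b) *Suppose $N\le2n$ and $|N-n'|=o\big(t\sqrt{L/(t+n)}\big)$. For large $n$, if one of $U_N$ and $W^*$ exceeds $t$, then the other exceeds $(1-\epsilon)t$.*

**Proof:** Note that $m=o(t)$ and $nm=o(t^2)$. Put $\tilde\xi_k=\sum_{i\le k}(\varphi(Y_i)-\bar\varphi)$, so that $\|\tilde\xi_k\|^2\le U_k+Cn$.

Given $Y_1,\dots,Y_k$, the difference $U_{k'}-U_k$ has mean zero. Its conditional variance is at most

$$C\frac nL\|\tilde\xi_k\|^2+C\frac{n^2}{L^2}\iint H^2\le Cm(U_k+n).$$

Chebyshev's inequality at level $\epsilon U_k$ proves (a).

For (b), the vector in the definition of $W^*$ is $\tilde\xi_N+(N-n')\bar\varphi$. We have $\|\bar\varphi\|^2\le C/L$ and $|\langle\varphi(y),\bar\varphi\rangle|\le C/L$. With $d=|N-n'|/\sqrt L$, this gives

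$$|W^*-U_N|\le C\Big\{d\sqrt{\min(W^*,U_N)_++n}+d^2+m\Big\}.$$

If the minimum is at most $t$, the right side is $o(t)$. $\square$

**Proof of Theorem 2.1:** Steps 1–3 prove (2.4), and there $z\to\infty$. In particular $t\ge n^{c_0/2}$ eventually. By Lemma 5.1(b) and (5.4), $R_n(t)\to\infty$. Let $\epsilon$ be the reciprocal of a large integer.

*Step 1: the upper bound on the probability.* Take $n'=n$. The event $n\le N\le n+\sqrt n$ has probability bounded away from zero, and $\sqrt n=o(t\sqrt{L/(t+n)})$. Lemma 5.4 therefore gives

$$P_0(U_n>t)\le CP\big(W^*>(1-\epsilon)^2t\big).$$

Choose an integer $q\ge1/\epsilon$ such that, with $r=2(q-1)$, we have $\Psi_r\le(1+\epsilon)r\Psi$ on $[0,u_\epsilon]$. Cut $[0,L]$ into consecutive segments of length 2; the last may be shorter. For $s=0,\dots,q-1$, delete the segments whose index is congruent to $s$ modulo $q$. Let $V^{(s)}$ be what remains, and put $W^{(s)}=W(V^{(s)},[0,L])$.

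By additivity, $\sum_sW^{(s)}=(q-1)W^*$. It therefore suffices to bound $P(W^{(s)}>t')$ for each $s$, where $t'=(1-\epsilon)^3t$.

The components of $V^{(s)}$ are separated by gaps of length 2. Thus $W^{(s)}$ is a sum of independent block variables $W_b$. At most $L/r$ of the blocks are interior blocks of the first kind. The others, at most two, lie within distance $r+2$ of an endpoint. After reflection, their values of $\|\xi_b\|^2$ are dominated by that of one fixed block, so Lemma 5.2 applies to them uniformly.

Let $S_1$ be the sum of the interior $W_b$ that are at most $\tau_0$. Let $S_2$ be the sum of the other interior $W_b$ and of $\|\xi_b\|^2$ over the end blocks. Then $S_2\ge0$ and $W^{(s)}\le S_1+S_2$. By subadditivity, $\Gamma(S_2)$ is at most the sum of $\Gamma$ over the terms of $S_2$.

By Lemma 5.2, the quantity $E[e^{(1-2\epsilon)\Gamma(W_b)};W_b>\tau_0]$ is negligible for an interior block, and $Ee^{(1-2\epsilon)\Gamma(\|\xi_b\|^2)}\le C$ for an end block. Independence, Markov's inequality and Lemma 5.3 now give, for $n^{-2}\le u\le\bar u$,

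$$P(S_1\ge\sigma,\,S_2\ge\tau)\le C\exp\Big\{-(1-2\epsilon)\Gamma(\tau)-L\Big[\frac{u\sigma}n-(1+2\epsilon)\Psi(u)\Big]\Big\}.\tag{5.7}$$

The same argument with $u=0$ gives $P(S_2\ge\tau)\le Ce^{-(1-2\epsilon)\Gamma(\tau)}$.

Let $\sigma\ge\epsilon t'$ and $y=\sigma/n$. Choose $u^*<1/(2\lambda)$ with $u^*y-\Psi(u^*)\ge(1-\epsilon)G(y)$, and put $u=u^*/(1+2\epsilon)$. Then $c/n\le u\le u_\epsilon$. Since $\Psi(u)/u^2$ is increasing, the square bracket in (5.7) is at least $(1-3\epsilon)G(y)$.

This choice is admissible unless $m<\log^4n$ and $u>\bar u$. In that case use $\bar u/4$ instead. From $\Psi(u^*)\le u^*y$ we get $\Psi(\bar u/4)\le\bar uy/16$. So $L$ times the bracket is at least $\sigma/(8\log^7n)$, which exceeds $R_n(t)$ for large $n$ by (5.4).

Finally, $\{S_1+S_2>t'\}$ is covered by $\{S_2\ge(1-2\epsilon)t'\}$ and the events

$$\{S_2\ge i\epsilon t',\ S_1\ge(1-(i+1)\epsilon)t'\},\qquad0\le i\le\epsilon^{-1}-3.$$

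Each has probability at most $C\exp\{-(1-3\epsilon)R_n((1-2\epsilon)t')\}$. Letting $\epsilon\to0$, we obtain

$$\liminf\frac{-\log P_0(U_n>t)}{R_n(t)}\ge1.$$

*Step 2: the lower bound when $t=o(n^2)$.* We pass to subsequences freely. First we find $\tau\ge0$ and $0\le u\le u_\epsilon$ with

$$t=\tau+n\Psi'(u),\qquad L\{u\Psi'(u)-\Psi(u)\}+\Gamma(\tau)\le\frac{R_n(t)}{1-\epsilon}.\tag{5.8}$$

Start from a minimizer $\tau$ in (2.2), and put $y=(t-\tau)/n$ and $y_\epsilon=\Psi'(u_\epsilon)$. If $y\le y_\epsilon$, solve $\Psi'(u)=y$. Otherwise take $u=u_\epsilon$ and add $n(y-y_\epsilon)$ to $\tau$. This lowers the first cost by at least $Lu_\epsilon(y-y_\epsilon)$. By Lemma 5.1(a), it raises the second by at most $L(y-y_\epsilon)/(2\lambda)$. So (5.8) holds.

Take $n'=(1-\epsilon)n$ and $m'=(1-\epsilon)m$. We construct a law $Q$ by changing the Poisson process of intensity $m'$ on blocks separated by gaps of length 2. Elsewhere the process keeps its null law. Its points are listed in random order and followed by independent uniform points.

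If $\tau\ge\epsilon t$, we use one *initial block*. We may assume that $\tau/m^2$ converges in $[0,\infty]$. By (5.3), or by the definition of $J$ when the limit is finite and positive, there are functions $g=g_n$ supported in a fixed interval $[0,r_0]$ with

$$m^2\|Ag\|^2\ge(1-\epsilon)\tau,\qquad m\int\ell(g)\le(1+\epsilon)\Gamma(\tau),\qquad m\int|g|\le C\sqrt\tau .$$

Give $V'=[0,r_0]$ the intensity $m'(1+g)$, and take $V=[0,r_0+1]$. The relative entropy of this change is $m'\int\ell(g)$. Under $Q$, the block vector is $m'Ag+O_Q(\sqrt{m+\sqrt\tau})$, and the diagonal term is $O_Q(m+\sqrt\tau)$. Since $m+\sqrt\tau=o(t)$, the block variable exceeds $(1-4\epsilon)\tau$ with $Q$-probability tending to one.

If $n\Psi'(u)\ge\epsilon t$, we also use *interior blocks*. In this case $nu\asymp t$. By (5.8) and (5.4),

$$nu\cdot\frac um=Lu^2\le CR_n(t)\le C\sqrt t\log n,\qquad\text{so}\qquad\frac um\le\frac{C\log n}{\sqrt t}.\tag{5.9}$$

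Hence $n^{-2}\le u\le\bar u$ for large $n$. Fill the rest of the interval with $(1+o(1))L/(r+2)$ interior blocks of the second kind, each with law $Q_u$. Choose $r$ so that $r/(r+2)$ and the ratios in (5.5) are within $\epsilon$ of one.

By Lemma 5.3, the sum of these block variables has mean at least $(1-O(\epsilon))n\Psi'(u)$ and variance $O(nm)=o(t^2)$. Each block has relative entropy $uE_{Q_u}w-\log M(u)\sim u\Psi_r'(u)-\Psi_r(u)$. Their total is therefore at most $(1+O(\epsilon))L\{u\Psi'(u)-\Psi(u)\}$.

Let $\mathcal B$ be the union of the sets $V'$ used, and put $W_{\mathcal B}=W([0,L],\mathcal B)$. The block vectors have disjoint supports, so $W_{\mathcal B}$ is the sum of the block variables. We have shown that

$$Q\big(W_{\mathcal B}>(1-O(\epsilon))t\big)\to1,\qquad \mathrm{KL}(Q\|P)\le(1+O(\epsilon))R_n(t).\tag{5.10}$$

Next we control the number of points. By Lemma 5.3 and the bound on $\int|g|$,

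$$N-n'=O_Q(\sqrt n)+o(Lu\sqrt m)+O(\sqrt t),$$

where the middle term is absent if no interior blocks are used. Each term is $o(n)$, by (5.9) and $t=o(n^2)$. Each is also $o(t\sqrt{L/(t+n)})$. For the middle term, this follows from $Lu\sqrt m=\sqrt{Ln}\,u$ and $\sqrt n\,u\le C\min(t/\sqrt n,\sqrt t)$. Thus, with $Q$-probability tending to one, $N\le n$ and Lemma 5.4(b) applies.

It remains to restore the gaps. Let $\xi_{\mathcal B}=\xi([0,L],\mathcal B)$, and define $\xi_{\mathcal B^c}$ and $W_{\mathcal B^c}$ similarly. Then

$$W^*-W_{\mathcal B}=2\langle\xi_{\mathcal B},\xi_{\mathcal B^c}\rangle+W_{\mathcal B^c}.$$

Given the points in $\mathcal B$, this has mean zero and variance at most $Cm(\|\xi_{\mathcal B}\|^2+n)$. When $\mathcal N(\mathcal B)\le n$, that is at most $Cm(|W_{\mathcal B}|+n)$. Chebyshev's inequality transfers the first statement of (5.10) from $W_{\mathcal B}$ to $W^*$. Lemma 5.4(b) transfers it to $U_N$, and Lemma 5.4(a) transfers it to $U_n$.

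For any event $\mathcal E$, we have $-\log P(\mathcal E)\le\{\mathrm{KL}(Q\|P)+\log2\}/Q(\mathcal E)$. Therefore, for large $n$,

$$-\log P_0\big(U_n>(1-O(\epsilon))t\big)\le(1+O(\epsilon))R_n(t).$$

Apply this with $t$ enlarged by a factor $1+O(\epsilon)$, and let $\epsilon\to0$. This gives the required lower bound.

*Step 3: the lower bound when $t\asymp n^2$.* Put $k=\lceil(1+2\epsilon)\sqrt{t/\Delta}\,\rceil$. For small $\epsilon$ and large $n$, we have $k\le n$. The event that $Y_1,\dots,Y_k$ all lie in the interval $D$ of (5.1) has probability $(|D|/L)^k$. On it,

$$U_k\ge k(k-1)\{(1-\epsilon)\Delta-C/L\}>t/(1-\epsilon).$$

By Lemma 5.4(a), $-\log P_0(U_n>t)\le(1+o(1))k\log L$.

On the other hand, $R_n(t)\sim\sqrt{t/\Delta}\,\log L$ by (3.2) and Theorem 3.1(ii), whose proof uses only Lemma 5.1. Letting $\epsilon\to0$ completes the proof of (2.4).

*Step 4: bounded $z$.* Take $n'=n$. Orthogonality of the terms of $U_k$ gives

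$$E(U_N-U_n)^2\le CL^{-1}E\{|N-n|(N+n)\}=o(nm).$$

The variable $U_N$ is the double integral of the centered kernel. That kernel differs from $H$ by an operator of rank at most two and bounded norm. Hence $E(W^*-U_N)^2=O(m^2)=o(nm)$.

Fill the interval with interior blocks of the second kind, as in Step 2 but under the null law. Since $\iint H^2\sim\kappa L$, the isometry gives

$$\lim_{r\to\infty}\limsup_n\frac{\operatorname{Var}(W^*-W_{\mathcal B})}{nm}=0.$$

For fixed $r$, the independent variables $w_b$ satisfy Lindeberg's condition. When $m\ge\log^4n$, they have bounded fourth moments. Otherwise $|w_b|\le C\tau_0/m=o(\sqrt L)$ outside an event whose contribution is negligible. Letting $r\to\infty$ proves the normal limit.

Now suppose $z\to z_0<\infty$. Then $LG(t/n)\to z_0^2/2$. If $z_0>0$, (5.4) gives $\Gamma(\epsilon t)\to\infty$ for every $\epsilon>0$. Thus $R_n(t)\to z_0^2/2$, and the ratio in (2.3) tends to one. When $z\to\infty$, the same conclusion follows from (2.4). Every sequence of thresholds has a subsequence of one of these two types, so (2.3) holds. $\square$

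**Proof of Theorem 3.1:** The choices $\tau=0$ and $\tau=t$ give the upper bounds in (i) and (ii).

In case (i), uniformly in $\tau\le t$,

$$\Gamma(\tau)\ge(1-o(1))\frac{\tau}{2\lambda m}\ge(1-o(1))L\Big\{G\Big(\frac tn\Big)-G\Big(\frac{t-\tau}n\Big)\Big\}.$$

This gives the lower bound.

In case (ii), if $\tau\ge(1-\epsilon)t$, then $\Gamma(\tau)\ge(1-\epsilon)\Gamma(t)$. Otherwise,

$$LG\Big(\frac{t-\tau}n\Big)\ge(1-o(1))\frac{t-\tau}{2\lambda m}\ge(1-o(1))\Gamma(t-\tau),$$

and subadditivity finishes the argument.

In case (iii), write $\tau=pt$. The first cost is asymptotic to $z^2(1-p)^2/2$, uniformly in $p<1$. The second is asymptotic to $\frac12\sqrt{pt/\Delta}\log(t/m^2)$, uniformly in $p\ge\epsilon$. For $p<\epsilon$, both the exact and the approximate objective are at least $(1-\epsilon)^2-o(1)$ times their values at $p=0$. Let $\epsilon\to0$. $\square$

**Proof of Theorem 3.2:** By (2.4), relation (3.3) means that $2R_n(t)/z^2\to1$. This ratio is at most one and is nonincreasing in $t$. Note that $t/n=z\sqrt{2\kappa h}$.

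In case (a), $z\sqrt h\to0$ implies $t/n\to0$ and $t/m^2\to0$. The ratio then tends to one by Theorem 3.1(i). If $z\sqrt h$ stays away from zero along a subsequence, then $R_n(t)\le LG(t/n)$ and Lemma 5.1(b) keep the ratio away from one.

In case (b), take $z=az_n^*$ with $a>0$ fixed. Then $t/n\to0$, $t/m^2\to\infty$ and $\log(t/m^2)\sim\frac23\log(1/(nh^2))$. By Theorem 3.1(iii), the ratio converges to

$$\min_{0\le p\le1}\Big\{(1-p)^2+\frac{4\sqrt6}{9}\,a^{-3/2}\sqrt p\Big\}.$$

The maximum of $\sqrt p\,(2-p)$ on $[0,1]$ is $4\sqrt6/9$, attained at $p=2/3$. So this limit, which is continuous in $a$, equals one exactly when $a\le1$. Monotonicity of the ratio extends the conclusion to every sequence $z$. $\square$

**Proof of Corollary 3.1:** Put $\mu_h(x)=h^{-1}\int k_{x/h}(y)f(hy)\,dy$. Since $\int k_x=0$ and $f$ is Lipschitz, $\mu_h$ is uniformly bounded. It converges to $-f'$ on $(0,1)$. Hence $E_f\hat\theta_1=\int_0^1\mu_h^2\to\theta_1$.

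The kernel of $\hat\theta_1$ has second moment $O(h^{-5})$, and its first projection is $O(h^{-1})$. Therefore

$$\operatorname{Var}_f\hat\theta_1=O(n^{-1}h^{-2}+n^{-2}h^{-5})\to0.$$

So, with probability tending to one, $p_n$ lies between the null tail probabilities at $(1\pm\epsilon)\theta_1$. At these thresholds $z\to\infty$ and $t/m^2\to0$. Apply Theorems 2.1 and 3.1(i), and let $\epsilon\to0$. The statement for $nh^3\to\infty$ follows from (3.2). The same argument applies to $T_1$. $\square$

## References

Bercu, B., Gamboa, F. and Rouault, A. (1997). Large deviations for quadratic forms of stationary Gaussian processes. *Stochastic Process. Appl.* **71**, 75–90.

Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1**, 1071–1095.

Bryc, W. and Dembo, A. (1997). Large deviations for quadratic functionals of Gaussian processes. *J. Theoret. Probab.* **10**, 307–332.

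Chatterjee, S. and Harel, M. (2020). Localization in random geometric graphs with too many edges. *Ann. Probab.* **48**, 574–621.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* **75**, 261–277.

Döbler, C. (2023). The Berry–Esseen bound in de Jong's CLT. arXiv:2307.03189.

Ermakov, M. S. (2008). Nonparametric hypothesis testing with small type I or type II error probabilities. *Probl. Inf. Transm.* **44**, 119–137.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 13–38. Birkhäuser.

Gupta, S. and Price, E. (2022). Sharp constants in uniformity testing via the Huber statistic. arXiv:2206.10722.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14**, 1–16.

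Houdré, C. and Reynaud-Bouret, P. (2003). Exponential inequalities, with constants, for U-statistics of order two. In *Stochastic Inequalities and Applications*, 55–69. Birkhäuser.

Huang, L.-S. (1995). Testing goodness-of-fit based on a roughness measure. Technical Report M-904, Department of Statistics, Florida State University.

Kallenberg, W. C. M. (1985). On moderate and large deviations in multinomial distributions. *Ann. Statist.* **13**, 1554–1580.

Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press.

Nagaev, A. V. (1969). Integral limit theorems taking large deviations into account when Cramér's condition does not hold. I. *Theory Probab. Appl.* **14**, 51–64.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679–1706.

Quine, M. P. and Robinson, J. (1985). Efficiencies of chi-square and likelihood ratio goodness-of-fit tests. *Ann. Statist.* **13**, 727–742.

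Schulte, M. and Thäle, C. (2024). Moderate deviations on Poisson chaos. *Electron. J. Probab.* **29**.
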